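\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Mth}{M_{\mathrm{th}}}
\newcommand{\FTW}{F_{\mathrm{TW}}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\begin{document}

\title{Estimation Error Outage of Large Kalman Filters Over I.I.D. Rayleigh Fading: A Gaussian Law for the MSE and a Tracy--Widom Law at Regular Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $N$-dimensional Gauss-Markov signal is sent uncoded over an i.i.d. Rayleigh fading channel with $r$ receive antennas. The receiver knows the channel and runs a Kalman filter, whose error covariance is therefore a random matrix. We determine its outage probabilities when $N$ and $r$ grow proportionally at a fixed SNR, uniformly over all times after about $\log^2N$ steps. The system matrix may be any matrix of bounded norm, stable or not. The process noise covariance and its inverse are assumed bounded. We prove that the outage probability of the mean squared error equals a Gaussian tail up to an additive error $O(N^{-1+\varepsilon})$, with mean and variance given by a deterministic Kalman smoother. For the error in the worst direction, we prove a Tracy--Widom law under a deterministic regularity condition. We verify this condition in three cases: for every such source when $r>N$ and the SNR exceeds an explicit level; at every SNR for independent copies of a fixed vector source when $r/N$ is bounded away from one from above; and at every SNR and antenna ratio for independent copies of a scalar source with memory.
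\end{abstract}

\begin{IEEEkeywords}
Kalman Filter, MIMO Fading, Outage Probability, Random Riccati Equation, Tracy--Widom Distribution
\end{IEEEkeywords}

\section{Introduction}
Sensors that report to a remote estimator in real time often cannot wait for a block code. They can send their samples uncoded and leave the processing to a Kalman filter at the receiver. When the channel fades, the error covariance of this filter follows a random Riccati equation (RRE). A designer then needs its distribution, and above all the probability that the error exceeds a given tolerance.

Convergence in law of the RRE is proved in \cite{Bougerol}, and bounds on its mean are given in \cite{Dey}. Parseh and Kansanen \cite{PK} studied the estimation error outage probability (EOP). For a scalar source they derived an integral equation for the stationary density and, under Rayleigh fading, outage bounds that are tight at high SNR. High SNR bounds for vector sources with orthogonal space-time codes followed in \cite{PKS17}. For large dimensions, Vakili and Hassibi \cite{VH08,VH09} obtained equations for the limiting eigenvalue distribution of certain classes of RREs, and \cite{PSK14} gives a high SNR approximation of this distribution and of the average error. These are first order results. They locate the error but do not describe its fluctuations, which determine the outage probability. Some related matrix recursions are exactly solvable in continuous time \cite{GBL,FL}, by means of a unitary invariance that a general source does not have.

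In this paper, we find the fluctuations for large i.i.d. Rayleigh MIMO channels, with the number of receive antennas proportional to the source dimension $N$ and the SNR bounded above and below. We assume only that the system matrix, the initial covariance, the process noise covariance and its inverse have bounded norms. Thus the source may be unstable, and its matrices need not be normal, commute or converge. The mean squared error (MSE) has Gaussian fluctuations of size $1/N$, and the resulting formula for the EOP is accurate to $O(N^{-1+\varepsilon})$. The largest eigenvalue of the error covariance has Tracy--Widom fluctuations \cite{TW} of size $N^{-2/3}$, provided that a deterministic regularity condition holds. We prove this condition for three classes of systems, one of which consists of $N$ copies of the source in \cite{PK}. To our knowledge, neither limit law was known for the steady state of a Kalman filter.

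Laws of both kinds are classical for a single sample covariance matrix \cite{BS,BBP,EK}, and we use several ideas from that area. For a fixed number of observations, our deterministic equations are of the type in \cite{CDS}. The use of Gaussian integration by parts with the Poincar\'e inequality follows \cite{HKLNP}, variances of log-determinant form appear in \cite{HLN}, and the normal approximation follows \cite{Chatterjee}. Outlying eigenvalues are excluded with \cite{BBvH}. The filter adds three difficulties. Its error depends on an unbounded number of channel matrices, the prior covariance of an unstable source is unbounded, and the largest eigenvalue can lead outside the range where the deterministic equations are a contraction.

Section~\ref{sec:model} gives the model. Section~\ref{sec:mse} introduces an equivalent non-fading system and gives the EOP of the MSE. Section~\ref{sec:edge} treats the worst direction. The proofs are in the appendices.

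\section{System Model and Problem Definition}\label{sec:model}
The state $x(n)\in\mathbb C^N$ and the channel output $y(n)\in\mathbb C^r$ satisfy
\begin{align}
x(n)&=Ax(n-1)+u(n),\quad n\ge1,\quad x(0)\sim\mathcal{CN}(0,M(0)),\nonumber\\
y(n)&=H(n)x(n)+v(n),
\end{align}
with $u(n)\sim\mathcal{CN}(0,Q)$ and $v(n)\sim\mathcal{CN}(0,I)$. The entries of $H(n)$ are $\mathcal{CN}(0,1/(\lambda N))$, so that $1/\lambda$ is the SNR per receive antenna for inputs of unit power. All these variables are independent, and the receiver knows the channel. The prediction and estimation error covariances of the Kalman filter obey
\begin{align}
P(n)=AM(n-1)A^*+Q,\qquad M(n)=\big(P(n)^{-1}+H(n)^*H(n)\big)^{-1}.\label{eq:rre}
\end{align}

Write $c=r/N$, and $\av X=N^{-1}\tr X$ for a square matrix of any size. The norm $\|\cdot\|$ is the operator norm. For a weight matrix $D>0$, the two EOPs of interest are
\begin{align}
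P^n_{\mathrm{mse}}(\Mth)=\Pr\big(\av{DM(n)}\ge\Mth\big),\qquad
P^n_{\max}(\Mth)=\Pr\big(\|M(n)\|\ge\Mth\big).
\end{align}
The second is the probability that some unit-norm linear function of the state has error variance at least $\Mth$. For $N=r=1$ and $D=1$, both reduce to the EOP of \cite{PK}.

All parameters may depend on $N$. Throughout, we assume that for a fixed $K\ge1$,
\begin{align}
\|A\|,\ \|M(0)\|\le K,\qquad K^{-1}I\le Q,\,D\le KI,\qquad K^{-1}\le c,\,\lambda\le K.\label{eq:assume}
\end{align}
The letters $C,C'$ denote large constants that may change from line to line. They depend on $K$ and on other fixed parameters of a statement, but not on $N$ or $n$. The symbol $\tO$ also hides powers of $\log N$. We always take $N$ sufficiently large.

\section{Statistical Properties of the Estimation Error Covariance}\label{sec:mse}
We first replace the filter by a smoother over a short window, and the fading by a sequence of deterministic SNRs. We then state the EOP of the MSE in terms of this system.

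\subsection{The Equivalent Non-Fading System}
Put $T=\lceil\log^2N\rceil$ and fix $n>T$. We use vectors $\xi=(\xi_0,\dots,\xi_T)$ whose block $\xi_k\in\mathbb C^N$ refers to time $n-k$. Let $E_k$ be the projection on block $k$, and write $X_{kl}$ for the blocks of a matrix $X$. We let $D$ act on block $0$ and $H_k=H(n-k)$ act on block $k$, and we put $W_k=H_k^*H_k$. Define the block tridiagonal matrix $J>0$ by
\begin{align}
\xi^*J\xi=\sum_{k=0}^T(\xi_k-A\xi_{k+1})^*Q^{-1}(\xi_k-A\xi_{k+1}),\qquad\xi_{T+1}=0.
\end{align}
Given $x(n-T-1)$, the states in the window have prior covariance $J^{-1}$ and posterior covariance $(J+\sum_{k}W_k)^{-1}$. Let $M_{\mathrm w}$ be the $(0,0)$ block of the latter. Its law does not depend on $n$. Note that $\|J\|\le C$, while $\|J^{-1}\|$ may grow exponentially with $T$.

Let $\cI$ be either $\cI_0=\{0,\dots,T\}$ or $\cI_1=\{1,\dots,T\}$. We identify a vector $\gamma\in\mathbb R^{\cI}$ with the matrix $\sum_{k\in\cI}\gamma_kE_k$. Let $Z$ be a Hermitian matrix of bounded norm acting on block $0$. Whenever $J+Z+\gamma>0$, put
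\begin{align}
S=(J+Z+\gamma)^{-1},\quad s_k=\av{E_kS},\quad \Pi_{kl}=\av{E_kSE_lS},\quad F_k=\frac{c}{\lambda+s_k}.\label{eq:defS}
\end{align}
The equivalent system is defined by the equations
\begin{align}
\gamma_k=F_k(\gamma),\qquad k\in\cI.\label{eq:fp}
\end{align}
For $Z=0$, the matrix $S$ is the error covariance of a Kalman smoother that observes $x(n-k)$ in white noise with SNR $\gamma_k$. The equivalent SNR of a past sample is thus set by its smoothing error, which depends on later samples too.

We use three properties of \eqref{eq:defS}. First, $\partial F_k/\partial\gamma_l=F_k^2\Pi_{kl}/c$, and $\Pi_{kl}=\Pi_{lk}\ge0$. Second, $1/s_k$ and $F_k$ are concave and nondecreasing in $Z+\gamma$, because $1/\tr(E_kS)=\min\{\tr X^*S^{-1}X:\tr E_kX=1\}$. Third, $S(Z+\gamma)S=S-SJS\le S$ gives
\begin{align}
\sum_{l\in\cI}\Pi_{kl}\gamma_l+\av{E_kSZS}\le s_k,\qquad0\le k\le T.\label{eq:ward}
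\end{align}

\begin{Lemma}\label{lem:fp}
For $Z\ge0$, the system \eqref{eq:fp} has a unique nonnegative solution $\gamma$. It satisfies $\gamma_k\ge1/C$ and $\|S\|\le C$. Every $\hat\gamma\in[1/C,C]^{\cI}$ satisfies $\|\hat\gamma-\gamma\|_\infty\le C'\|\hat\gamma-F(\hat\gamma)\|_\infty$. The same constants work for any window length $T\ge1$.
\end{Lemma}

\begin{Lemma}\label{lem:window}
For all $n>T$, we have $\E\|M(n)\|\le C$ and $\E\|M(n)-M_{\mathrm w}\|\le Ce^{-T/C}$.
\end{Lemma}
\begin{proof}[Proof of Lemmas \ref{lem:fp} and \ref{lem:window}]
See Appendix~\ref{app:A}.
\end{proof}

\subsection{Outage Probability of the Mean Squared Error}
For $z\in[0,1]$, let $\gamma(z)$ and $S(z)$ be the solution of \eqref{eq:fp} with $\cI=\cI_0$ and $Z=zD$. Define the $(T+1)\times(T+1)$ matrix
\begin{align}
L_{kl}(z,\tilde z)=\frac{\gamma_k(z)\gamma_k(\tilde z)}{c}\av{E_kS(z)E_lS(\tilde z)}
\end{align}
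and the two numbers
\begin{align}
\bar M=\av{DS(0)},\qquad
\sigma^2=-\frac{\partial^2}{\partial z\,\partial\tilde z}\log\big|\det\big(I-L(z,\tilde z)\big)\big|\ \Big|_{z=\tilde z=0}.\label{eq:var}
\end{align}
Let $\Phi$ be the standard normal distribution function.

\begin{Theorem}\label{th:clt}
Assume \eqref{eq:assume}. Then $1/C\le\sigma^2\le C$, and for every $\varepsilon>0$,
\begin{align}
\sup_{n>T}\ \sup_{\Mth}\left|P^n_{\mathrm{mse}}(\Mth)-\Phi\!\left(\frac{N(\bar M-\Mth)}{\sigma}\right)\right|=O(N^{-1+\varepsilon}).
\end{align}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The bound is uniform in $n$, so it also holds for the steady-state EOP. For design, the threshold $\bar M+\sigma\Phi^{-1}(1-p)/N$ has outage probability $p+O(N^{-1+\varepsilon})$. The theorem also covers a precoder or transmit correlation $G$ with $\|G\|,\|G^{-1}\|\le C$. It suffices to take $Gx(n)$ as the state and $(G^*)^{-1}DG^{-1}$ as the weight.

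\section{Outage Probability in the Worst Direction}\label{sec:edge}
By \eqref{eq:rre}, $1/\|M(n)\|$ is the smallest eigenvalue of the sum of $P(n)^{-1}$ and an independent Wishart matrix. To describe $P(n)^{-1}$, we use \eqref{eq:fp} with $\cI=\cI_1$ and $Z=-wE_0$, where $w$ may now be positive.

Call $\gamma$ \emph{admissible at $w$} if $J-wE_0+\gamma>0$ and $0\le\gamma_k\le F_k(\gamma)$ for all $k\in\cI_1$. Let $b$ be the supremum of the $w$ that have an admissible vector. We have $b\le K$ because $J_{00}=Q^{-1}$, and Appendix~\ref{app:A} shows that $b\ge1/C$.

For $w<b$, the admissible vectors are bounded by $c/\lambda$. By monotonicity, their set is closed under coordinatewise maxima, increasing limits and the map $F$. It therefore has a greatest element, which solves \eqref{eq:fp} and is the limit of the iterates of $F$ started at $\gamma_k=c/\lambda$. We denote it by $\gamma[w]$ and put
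\begin{align}
m(w)=\av{E_0(J-wE_0+\gamma[w])^{-1}},\qquad g(w)=w+\frac{c}{\lambda+m(w)}.
\end{align}
The admissible pairs $(w,\gamma)$ form a convex set. Hence $\gamma[w]$ is concave and nonincreasing, and $1/m$ and $g$ are concave. These functions are analytic on $(-\infty,b)$ by Lemma~\ref{lem:stab} in Appendix~\ref{app:C}.

We say that \emph{the edge is regular} if there is a fixed $\delta>0$ such that, for all large $N$, the function $g$ attains its maximum at a point $w_*\le b-\delta$. This is the counterpart of the condition in \cite{EK} for sample covariance matrices. For a regular edge, define
\begin{align}
\mu=g(w_*),\quad d_*=\mu-w_*,\quad\eta_*=\tfrac12d_*^3m''(w_*)-c,\quad\nu=\frac{d_*\eta_*^{1/3}}{c\mu^2}.
\end{align}
Let $\FTW(t)$ be the GUE Tracy--Widom distribution function, that is, the Fredholm determinant of the Airy kernel on $(t,\infty)$.

\begin{Theorem}\label{th:tw}
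Assume \eqref{eq:assume} and that the edge is regular. Then $1/C\le\mu,\nu\le C$, and
\begin{align}
\lim_{N\to\infty}\ \sup_{n>T}\ \sup_{\Mth}\left|P^n_{\max}(\Mth)-1+\FTW\!\left(\frac{N^{2/3}(\Mth-1/\mu)}{\nu}\right)\right|=0.
\end{align}
\end{Theorem}
\begin{proof}
See Appendices~\ref{app:C} and~\ref{app:D}.
\end{proof}

Some condition is necessary: if $A=0$, $Q=I$ and $r<N$, then $\|M(n)\|=1$ for every channel realization. The next theorem gives three cases in which the conclusion of Theorem~\ref{th:tw} holds without further checks.

\begin{Theorem}\label{th:reg}
Assume \eqref{eq:assume}. The edge is regular in each of the following cases.
\begin{enumerate}
\item[(i)] $A$ is arbitrary, $c>1$, and $\av Q/\lambda\ge1/(\sqrt c-1)$.
\item[(ii)] $c\ge1+1/K$, $A=A_0\otimes I$ and $Q=Q_0\otimes I$, where $A_0$ and $Q_0$ are $p\times p$ with $p\le K$.
\item[(iii)] $A=\rho I$ and $Q=\sigma_u^2I$ with $\rho\ne0$, where $\rho$, $\sigma_u^2$, $c$ and $\lambda$ do not depend on $N$.
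\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:E}.
\end{proof}

The ratio $\av Q/\lambda$ in (i) is the received SNR of the process noise. With $r=4N$, for example, $0$ dB suffices for every source satisfying \eqref{eq:assume}. This level cannot be lowered for all sources at once. Indeed, let $A=0$ and $Q=\operatorname{diag}(q,1,\dots,1)$ with fixed $q>1$ and $\lambda(1-1/q)>\sqrt c-1$. Then $b=1/q$ and $g'(w)\to1-c/(1+\lambda(1-w))^2>0$ for every $w<b$, so the edge is not regular. Case (iii) includes $r<N$, where any $\rho\ne0$ removes the degeneracy seen above for $A=0$.

\section{Conclusions}
We have found the outage probabilities of large Kalman filters over i.i.d. Rayleigh fading, for stable and unstable sources under the bounds \eqref{eq:assume}. The MSE follows a Gaussian law, and the worst-direction error follows a Tracy--Widom law when the edge is regular. The parameters of both laws come from a deterministic smoother with $O(\log^2N)$ unknown SNRs. The error bounds are additive, so they do not give exponentially small outage probabilities. Irregular edges, time-correlated fading and non-Gaussian fading are not treated.

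\appendices
\section{Proofs of Lemmas \ref{lem:fp} and \ref{lem:window}}\label{app:A}
\begin{proof}[Proof of Lemma \ref{lem:fp}]
The iterates of $F$ started at $0$ increase and are bounded by $c/\lambda$, so a solution exists. Take any nonnegative solution and let $\xi\sim\mathcal{CN}(0,S)$, so that $\E|\xi_k|^2=Ns_k$. Since $S\le J^{-1}$, each $\xi_k-A\xi_{k+1}$ has covariance at most $Q$. Hence
\begin{align}
\sqrt{s_k}\le K\sqrt{s_{k+1}}+\sqrt K,\qquad s_{T+1}=0.\label{eq:harnack}
\end{align}
Let $k_0=\lceil4K\rceil$ and let $C_0\ge\lambda$ be a large constant. Suppose that $s_k$ is sufficiently large in terms of $K$ and $C_0$ for some $k\in\cI$. By \eqref{eq:harnack}, $k+k_0\le T$ and $s_j\ge C_0$ for $k\le j\le k+k_0$. For these $j$, equation \eqref{eq:fp} gives $\gamma_j\le c/C_0$ and $\gamma_js_j\ge c/2$, so $\sum_j\gamma_js_j>2$.

On the other hand, $\zeta=(\sqrt{\gamma_j}\,\xi_j)_{k\le j\le k+k_0}$ has covariance at most $I$, since $\gamma^{1/2}S\gamma^{1/2}\le I$. Also $\E|\xi_j-A^{k+k_0-j}\xi_{k+k_0}|^2\le CN$, with $C$ depending only on $K$. For large $C_0$, the mean squared distance from $\zeta$ to the $N$-dimensional subspace $\{(\sqrt{\gamma_j}A^{k+k_0-j}x)_j:x\in\mathbb C^N\}$ is therefore at most $N$. The projection of $\zeta$ on this subspace also has mean square at most $N$. Thus $\sum_j\gamma_js_j\le2$, a contradiction. We conclude that $s_k\le C$ and $\gamma_k\ge1/C$ for $k\in\cI$.

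Every vector satisfies $|\xi_0|^2\le2K\xi^*J\xi+2K^2|\xi_1|^2$. Hence $\|S\|\le C'$ throughout any box $[1/C,C]^{\cI}$. On this box, \eqref{eq:ward} gives
\begin{align}
\sum_{l\in\cI}\frac{\partial\log F_k}{\partial\log\gamma_l}\le\frac{s_k}{\lambda+s_k}\le1-\frac1{C'}.
\end{align}
So $F$ contracts the maximum norm in logarithmic coordinates. This gives uniqueness and the last inequality of the lemma.
\end{proof}

We call an event \emph{overwhelming} if its probability is at least $1-Ce^{-N/C}$. We use the following theorem of \cite{BBvH}. Let $X=X_0+\sum_ig_iX_i$, where the $X_i$ are Hermitian $p\times p$ matrices and the $g_i$ are independent real standard Gaussians. Let $X_{\mathrm f}=X_0\otimes1+\sum_iX_i\otimes\mathsf s_i$, where the $\mathsf s_i$ are free standard semicircular operators. Put $\varsigma^2=\|\sum_{i\ge1}X_i^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $X$. Then, with probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within distance $C(\sqrt{\upsilon\varsigma}\log^{3/4}p+\upsilon t)$ of that of $X_{\mathrm f}$, with $C$ universal.

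\begin{Lemma}\label{lem:out}
Let $J'$ be Hermitian with $\|J'\|\le C$. Suppose that $J'+\gamma>0$ and $\gamma_k\le c/(\lambda+s_k)$ for $k\in\cI$, where now $S=(J'+\gamma)^{-1}$ and $s_k=\av{E_kS}$. Then for each fixed $\varepsilon>0$, the event $J'+\sum_{k\in\cI}W_k\ge-\varepsilon I$ is overwhelming.
\end{Lemma}
\begin{proof}
We first treat the free model, by a computation in the spirit of \cite{Lehner}. On the full Fock space, each entry of $H_k$ becomes $(l+l'^*)/\sqrt{\lambda N}$, where all the operators $l,l'$ are isometries with mutually orthogonal ranges. Thus $H_k$ becomes $U_k+V_k^*$, with
\begin{align*}
U_k^*U_k=\frac c\lambda E_k,\qquad V_k^*SV_j=\delta_{kj}\frac{s_k}{\lambda}I.
\end{align*}
The operators $\sqrt{\lambda/s_k}\,S^{1/2}V_k$ are then isometries with orthogonal ranges, so $\sum_k(\lambda/s_k)V_kV_k^*\le J'+\gamma$. By the Cauchy--Schwarz inequality,
\begin{align*}
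|(U_k+V_k^*)\xi|^2+\frac\lambda{s_k}|V_k^*\xi|^2\ge\frac{\lambda}{\lambda+s_k}|U_k\xi|^2\ge\gamma_k|E_k\xi|^2.
\end{align*}
Summing over $k$ shows that the free version of $J'+\sum_kW_k$ is nonnegative.

Let $H$ be the matrix obtained by stacking the $H_k$, $k\in\cI$, and consider
\begin{align*}
X(y)=\begin{pmatrix}J'+yI&H^*\\H&-I\end{pmatrix},\qquad\varepsilon\le y\le\|J'\|+\varepsilon.
\end{align*}
Its Schur complement is $J'+yI+H^*H$, so $\|X_{\mathrm f}(y)^{-1}\|\le C$. Here $\varsigma\le C$, $\upsilon\le CN^{-1/2}$ and $\log p\le C\log N$. Apply the quoted theorem, with $t$ a small multiple of $\sqrt N$, on a fixed fine grid of values of $y$. Since $X(y)$ is $1$-Lipschitz in $y$, the event that all $X(y)$ are invertible is overwhelming. On this event $J'+H^*H$ has no eigenvalue below $-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Let $\gamma$ and $s_k$ be given by Lemma~\ref{lem:fp} with $Z=0$ and $\cI=\cI_1$. Since $(J+\gamma/2)^{-1}\le2S\le CI$, there is a constant $\delta_0>0$ such that $J-2\delta_0I+\gamma/2>0$ and
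\begin{align*}
\av{E_k(J-2\delta_0I+\gamma/2)^{-1}}\le2s_k+\lambda.
\end{align*}
As $\gamma_k/2=c/(2\lambda+2s_k)$, the vector $\gamma/2$ satisfies the hypothesis of Lemma~\ref{lem:out} for $J'=J-2\delta_0I$. It is also admissible at $w=2\delta_0$, so $b\ge2\delta_0$. By Lemma~\ref{lem:out}, the event
\begin{align}
J+\sum_{k\ge1}W_k\ge\delta_0I\label{eq:gap}
\end{align}
is overwhelming.

Put $R=(J+\sum_{k\ge0}W_k)^{-1}$. We use the argument of \cite{CT}. Conjugation by $\sum_ke^{ak}E_k$ fixes every $W_k$ and changes $J$ by $O(a)$ in norm. Taking $a$ to be a small constant gives $\|R_{0T}\|\le Ce^{-T/C}$ on the event \eqref{eq:gap}.

Given the observations and $x(n-T-1)$, the mean of $x(n)$ is affine in $x(n-T-1)$, with coefficient $\Xi=R_{0T}Q^{-1}A$. The law of total covariance yields
\begin{align*}
M_{\mathrm w}\le M(n)\le M_{\mathrm w}+\Xi M(n-T-1)\Xi^*.
\end{align*}
Outside the event \eqref{eq:gap}, we use $\|M(n)\|\le C^{T}(1+\|M(n-T-1)\|)$, which follows from \eqref{eq:rre}. That event is independent of $M(n-T-1)$, and $C^Te^{-N/C}$ is exponentially small. Therefore $\E\|M_{\mathrm w}\|\le C$ and
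\begin{align*}
\E\|M(n)-M_{\mathrm w}\|\le Ce^{-T/C}\big(1+\E\|M(n-T-1)\|\big).
\end{align*}
For $1\le n\le T$, use a window of $n$ samples. Its precision matrix is distributed as a principal submatrix of $R^{-1}$, so the same argument gives $\E\|M(n)\|\le C$. Induction on $n$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:clt}}\label{app:B}
We begin with conventions that also apply in Appendix~\ref{app:C}. Put $W=\sum_{k\in\cI}W_k$, and suppose that $J+Z_0+W\ge I/C$ is overwhelming. For $Z\ge Z_0$, write $R=(J+Z+W)^{-1}$. Let $\chi\in[0,1]$ be a Lipschitz function of the smallest eigenvalue of $J+Z_0+W$, equal to one above $1/C$ and to zero below $1/(2C)$. Inside expectations, every function of $R$ is multiplied by $\chi$, which we omit from the notation. On the support of $\chi$ we have $\|R\|\le2C$, and $\max_k\|H_k\|$ has bounded moments. Hence terms containing $1-\chi$ or a derivative of $\chi$ are exponentially small, and we drop them.

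For an entry $h=(H_k)_{ai}$, Gaussian integration by parts and the derivative of $R$ read
\begin{align}
\E[\bar hf]=\frac1{\lambda N}\E\frac{\partial f}{\partial h},\qquad\frac{\partial R}{\partial h}=-RH_k^*e_ae_i^*R.\label{eq:ibp}
\end{align}
Let $X$ be a product of a bounded number of resolvents, channel matrices, their adjoints and deterministic matrices of bounded norm. The squared gradient of $\av X$ has mean $O(T/N)$. The Gaussian Poincar\'e inequality therefore gives
\begin{align}
\operatorname{Var}\av X=\tO(N^{-2}).\label{eq:poinc}
\end{align}
In particular, the mean of a product of two such traces factorizes up to $\tO(N^{-2})$.

\begin{Lemma}\label{lem:sd}
Put $\tau_k=(c-\av{W_kR})/\lambda$ and $\hat\gamma_k=c/(\lambda+\E\av{E_kR})$ for $k\in\cI$. Then $\E\tau_k=\hat\gamma_k+\tO(N^{-2})$. If $J+Z+\hat\gamma\ge I/C$, then for every deterministic $U$ of bounded norm,
\begin{align}
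\E\av{UR}=\av{U(J+Z+\hat\gamma)^{-1}}+\tO(N^{-2}).
\end{align}
In that case, $\hat\gamma=F(\hat\gamma)+\tO(N^{-2})$.
\end{Lemma}
\begin{proof}
By \eqref{eq:ibp}, the derivative of $(H_kR)_{aj}$ with respect to $(H_k)_{ai}$ is $(1-(H_kRH_k^*)_{aa})R_{ij}$. Summing over $a$ gives $\E[W_kR]=\E[\tau_kE_kR]$. The trace of this identity is $c=\E[\tau_k(\lambda+\av{E_kR})]$, and \eqref{eq:poinc} gives the first claim. Next,
\begin{align*}
I=\E[(J+Z+W)R]=(J+Z+\hat\gamma)\E R+\sum_{k\in\cI}\E[(\tau_k-\hat\gamma_k)E_kR].
\end{align*}
Multiply on the left by $U(J+Z+\hat\gamma)^{-1}$, take the trace and use \eqref{eq:poinc}. The last claim is the case $U=E_k$.
\end{proof}

\emph{Step 1: the mean.} Take $\cI=\cI_0$, $Z_0=0$ and $Z=zD$, as \eqref{eq:gap} allows. Then $\hat\gamma\in[1/C,C]^{\cI}$, so Lemmas~\ref{lem:fp} and~\ref{lem:sd} give, uniformly in $z\in[0,1]$,
\begin{align}
\E\tau_k=\gamma_k(z)+\tO(N^{-2}),\qquad\E\av{UR}=\av{US(z)}+\tO(N^{-2}).\label{eq:mean}
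\end{align}
In particular, $Y=\chi\tr DM_{\mathrm w}$ has mean $N\bar M+\tO(N^{-1})$.

\emph{Step 2: two resolvents.} Let $\tilde H_k=\vartheta H_k+\sqrt{1-\vartheta^2}H_k'$, where $H'$ is an independent copy of the channel and $\vartheta\in[0,1]$. A tilde marks quantities formed from $\tilde H$ and $\tilde z$. Put
\begin{align*}
p_{kl}=\E\av{E_kRE_l\tilde R},\qquad q_{kl}=\E\av{\tilde H_k^*H_kRE_l\tilde R},\qquad\Gamma_{kl}=\av{E_kSE_l\tilde S}.
\end{align*}
Write $\approx$ for equality up to $\tO(N^{-2})$. In $q_{kl}$, integrate by parts in the entries of $\tilde H_k^*$. This applies $\vartheta\,\partial/\partial h+\partial/\partial\tilde h$ to the remaining factors and gives
\begin{align*}
q_{kl}\approx\vartheta\E\big[\tau_k\av{E_kRE_l\tilde R}\big]-\lambda^{-1}\E\big[\av{E_k\tilde R}\av{\tilde H_k^*H_kRE_l\tilde R}\big]
\approx\vartheta\gamma_kp_{kl}-\lambda^{-1}\tilde s_kq_{kl}.
\end{align*}
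Hence $q_{kl}\approx\vartheta\lambda\gamma_k\tilde\gamma_kp_{kl}/c$.

In $p_{kl}$, substitute $R=S+S\sum_j(\gamma_jE_j-W_j)R$. Integration by parts in the entries of $H_j^*$ gives
\begin{align*}
\E\av{W_jRE_l\tilde RE_kS}\approx\E\big[\tau_j\av{E_jRE_l\tilde RE_kS}\big]-\frac\vartheta\lambda\E\big[\av{\tilde H_j^*H_jRE_l\tilde R}\av{E_j\tilde RE_kS}\big].
\end{align*}
By \eqref{eq:poinc} and \eqref{eq:mean}, the term with $\tau_j$ cancels the one with $\gamma_j$, and $p\approx\Gamma+(\vartheta/\lambda)\Gamma q$. With $L=L(z,\tilde z)$, the two relations combine to $q\approx\vartheta\lambda L+\vartheta^2Lq$.

We have $|\Gamma_{kl}|^2\le\Pi_{kl}\tilde\Pi_{kl}$. So \eqref{eq:ward} and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_l|L_{kl}|\sqrt{\gamma_l\tilde\gamma_l}\le\frac{\gamma_k\tilde\gamma_k}{c}\sqrt{s_k\tilde s_k}\le(1-1/C)\sqrt{\gamma_k\tilde\gamma_k}.
\end{align*}
Thus $(I-\vartheta^2L)^{-1}$ is bounded for the maximum norm, and
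\begin{align}
q\approx\vartheta\lambda(I-\vartheta^2L)^{-1}L.\label{eq:q}
\end{align}
The Jacobian of $F$ is $L(z,z)$. By the same bound and the implicit function theorem, $\gamma(z)$ has bounded derivatives of every fixed order. In particular, \eqref{eq:var} is well defined.

\emph{Step 3: normal approximation.} The Gaussian covariance identity states that $\E[(Y-\E Y)f(Y)]=\E[f'(Y)\mathcal T]$ for $C^1$ functions $f$ with bounded derivative, where
\begin{align*}
\mathcal T=\frac{2}{\lambda N}\int_0^1\Re\sum_h\frac{\partial Y}{\partial\bar h}(H)\,\overline{\frac{\partial Y}{\partial\bar h}(\tilde H)}\dd\vartheta.
\end{align*}
Now $\tr DR=\partial_z\log\det(J+zD+W)$. The derivatives of this log-determinant with respect to the conjugate entries of $H_k$ form the matrix $H_kRE_k$. Up to an exponentially small error in $L^1$, we therefore have $\mathcal T=\partial_z\partial_{\tilde z}\Theta(0,0)$, where
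\begin{align*}
\Theta(z,\tilde z)=\frac2\lambda\int_0^1\chi\tilde\chi\,\Re\sum_k\av{\tilde H_k^*H_kRE_k\tilde R}\dd\vartheta.
\end{align*}
By \eqref{eq:poinc} and \eqref{eq:q}, $\Theta$ is within $\tO(N^{-1})$ in $L^1$ of
\begin{align*}
\Re\int_0^12\vartheta\tr\big[(I-\vartheta^2L)^{-1}L\big]\dd\vartheta=-\log|\det(I-L)|.
\end{align*}

The difference of these two functions has derivatives of each fixed order $j$ of size $\tO(1)$ in $L^1$. On the square $[0,N^{-1/j}]^2$, its Taylor polynomial of degree $j-1$ is thus $\tO(N^{-1})$ in $L^1$. For $j\ge3$, interpolation on a grid in this square bounds the coefficient of $z\tilde z$ by $\tO(N^{-1+2/j})$. Taking $j$ large gives
\begin{align}
\E|\mathcal T-\sigma^2|=O(N^{-1+\varepsilon}).\label{eq:T}
\end{align}
In particular, $\sigma^2=\operatorname{Var}Y+o(1)$.

Since $D$ has rank $N$, the Poincar\'e inequality gives $\operatorname{Var}Y\le C$. For a lower bound, \eqref{eq:ibp} gives
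\begin{align*}
\operatorname{Cov}(Y,\tr W_0)=-\lambda^{-1}\E\av{DM_{\mathrm w}W_0M_{\mathrm w}}+o(1)\le-1/C,
\end{align*}
because $M_{\mathrm w}\ge(K+\|W_0\|)^{-1}I$. As $\operatorname{Var}\tr W_0=c/\lambda^2$, it follows that $\operatorname{Var}Y\ge1/C$.

By Stein's lemma (see \cite{Chatterjee}), the Kolmogorov distance of $V=(Y-\E Y)/\sigma$ from the standard normal law is at most $\sup|\E[f'(V)-Vf(V)]|$, taken over $C^1$ functions with $|f'|\le2$. This is at most $2\sigma^{-2}\E|\mathcal T-\sigma^2|$, which is $O(N^{-1+\varepsilon})$ by \eqref{eq:T}. Finally, Lemma~\ref{lem:window} gives $\Pr(|\tr DM(n)-Y|>1/N)=O(1/N)$ uniformly in $n>T$. Together with Step~1, this proves the theorem.\hfill$\square$

\section{Proof of Theorem \ref{th:tw}}\label{app:C}
Here $\cI=\cI_1$ and $Z=-wE_0$. For $w<b$, evaluate \eqref{eq:defS} at $\gamma=\gamma[w]$ and put
\begin{align*}
L_{kl}=\frac{\partial F_k}{\partial\gamma_l}=\frac{\gamma_k^2}{c}\Pi_{kl},\qquad
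a_k=-\frac{\partial F_k}{\partial w}=\frac{\gamma_k^2}{c}\Pi_{k0},\qquad k,l\ge1.
\end{align*}

\begin{Lemma}\label{lem:stab}
Let $-C\le w<b$, and suppose that
\begin{align}
\|S\|\le C\quad\text{and}\quad(I-L)\psi\ge a\ \text{ for some vector }0\le\psi\le C.\label{eq:H}
\end{align}
Then $L$ has spectral radius below one and $\|(I-L)^{-1}\|_\infty\le C'$. The functions $\gamma[\cdot]$ and $m$ extend to bounded analytic functions on a disc of radius $1/C'$ around $w$, and $b\ge w+1/C'$. Condition \eqref{eq:H} holds whenever $w\le b-1/C$. The constants do not depend on $T$.
\end{Lemma}
\begin{proof}
Inequality \eqref{eq:ward} gives $(L\gamma)_k\le\gamma_k-\lambda\gamma_k^2/c+wa_k$. So the vector $\phi=\gamma+\max(w,0)\psi$ satisfies $((I-L)\phi)_k\ge\lambda\gamma_k^2/c$. Since $1/C'\le\gamma_k\le\phi_k\le C'$, we obtain $L\phi\le(1-1/C')\phi$. This proves the claims on $L$.

The map $F$ is analytic and bounded on a complex ball of fixed radius around $(w,\gamma)$ in the maximum norm. The implicit function theorem gives an analytic solution on a disc of fixed radius. It is admissible at the real points of the disc. It agrees there with $\gamma[\cdot]$, by local uniqueness and the continuity of this concave function.

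Now let $w\le b-1/C$ and $w'=(w+b)/2$. If $w\le0$, Lemma~\ref{lem:fp} bounds $S$. If $w>0$, concavity of $\gamma[\cdot]$ gives $S^{-1}\ge(1-w/w')(J+\gamma[0])\ge I/C'$. Concavity of $F$ gives $\gamma[w']\le\gamma+L(\gamma[w']-\gamma)-(w'-w)a$. Hence $\psi=(\gamma-\gamma[w'])/(w'-w)$ satisfies \eqref{eq:H}.
\end{proof}

The next lemma describes the effect of the last channel use. A bar denotes the average over $j=1,\dots,N$.

\begin{Lemma}\label{lem:edge}
Let $B$ be a deterministic Hermitian $N\times N$ matrix with distinct eigenvalues $\kappa_j$. Let $w$ and $\theta=w+d$ be real, with $\theta$ not an eigenvalue, and put
\begin{align*}
\beta_j=\frac{d}{\kappa_j-w},\qquad\lambda_0=\frac{c-\overline\beta}{d},\qquad\eta=\overline{\beta^3}-c.
\end{align*}
Suppose that $1/C\le d\le C$, $0<\beta_j\le C$ and $\overline{\beta^2}=c$. If $\lambda_0-\lambda\to0$ and $N^{2/3}\eta^{-1/3}d(\lambda_0-\lambda)\to t\in\mathbb R$, then $\Pr(B+W_0>\theta I)\to\FTW(t)$.
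\end{Lemma}
\begin{proof}
See Appendix~\ref{app:D}.
\end{proof}

\emph{Step 1: the prediction error.} We may assume $\delta\le b$. Since $1/C\le g(0)\le\mu\le w_*+c/\lambda$, the point $w_*$ is bounded and $1/C\le\mu\le C$. Let $B$ be the Schur complement of $J+\sum_{k\ge1}W_k$ on block $0$. It is independent of $W_0$, and
\begin{align*}
0<B\le Q^{-1},\qquad M_{\mathrm w}=(B+W_0)^{-1},\qquad m_B(w):=\av{(B-wI)^{-1}}=\av{E_0R}.
\end{align*}
Apply Lemma~\ref{lem:out} to $J'=J-(b-\delta/4)E_0$ with a small $\varepsilon$, and take a convex combination with \eqref{eq:gap}. For $w_1=b-\delta/2$, this shows that $J-w_1E_0+W\ge I/C$ is overwhelming. On this event $B\ge w_1I$. We can therefore use Lemma~\ref{lem:sd} with $Z_0=-w_1E_0$ on the interval $\mathcal U=[\min(0,w_*)-\delta,\,w_1]$.

Put $e(w)=\|\hat\gamma-\gamma[w]\|_\infty$, a continuous function on $\mathcal U$. For $w\le0$, Lemmas~\ref{lem:fp} and~\ref{lem:sd} give $e(w)=\tO(N^{-2})$. Whenever $e(w)$ is below a small constant, Lemmas~\ref{lem:sd} and~\ref{lem:stab} and Taylor's formula give $e(w)\le Ce(w)^2+\tO(N^{-2})$. By continuity, $e(w)=\tO(N^{-2})$ on all of $\mathcal U$. Thus $\E m_B(w)=m(w)+\tO(N^{-2})$ on $\mathcal U$.

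Apply \eqref{eq:poinc} to $m_B$ and $m_B'$, and use $\sup_{\mathcal U}|f|\le C\int_{\mathcal U}(|f|+|f'|)$. With probability tending to one,
\begin{align}
w_1I\le B\le KI,\qquad\sup_{|w-w_*|\le\delta/4}|m_B(w)-m(w)|\le N^{-3/4}.\label{eq:goodB}
\end{align}

\emph{Step 2: the last channel use.} Fix $t\in\mathbb R$ and any deterministic sequence of matrices $B$ satisfying \eqref{eq:goodB}. Both $m_B$ and $m$ have bounded third derivatives near $w_*$, so $m_B-m\to0$ in $C^2$ there.

The number $d_*=c/(\lambda+m(w_*))$ lies in $[1/C,C]$, and $g'(w_*)=0$ means $d_*^2m'(w_*)=c$. The first three moments of the positive numbers $\beta_j=d_*/(\kappa_j-w_*)$ are therefore $c-\lambda d_*$, $c$ and $c+\eta_*$, up to $o(1)$. Since $\overline{\beta(\beta-1)^2}\ge0$, we get $\eta_*\ge\lambda d_*-o(1)$. Hence $1/C\le\eta_*,\nu\le C$.

Put $\theta=\mu-tN^{-2/3}d_*\eta_*^{1/3}/c$. We may assume that the eigenvalues of $B$ are distinct and different from $\theta$. Otherwise we bound $B$ above and below by such matrices within distance $N^{-2}$, which changes \eqref{eq:goodB} only by $O(N^{-2})$. Consider
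\begin{align*}
\Lambda(w)=\frac{c}{\mu-w}-m(w),\qquad\Lambda_B(w)=\frac{c}{\theta-w}-m_B(w).
\end{align*}
We have $\Lambda(w_*)=\lambda$, $\Lambda'(w_*)=0$ and $\Lambda''(w_*)=-2\eta_*/d_*^3\le-1/C$. On a small fixed neighborhood of $w_*$,
\begin{align*}
\Lambda_B(w)=\Lambda(w)+\frac{c(\mu-\theta)}{(\mu-w)^2}+o(N^{-2/3}).
\end{align*}
So $\Lambda_B$ attains its maximum on this neighborhood at a point $w=w_*+o(1)$, and the maximum value is $\lambda_0=\lambda+c(\mu-\theta)/d_*^2+o(N^{-2/3})$.

Apply Lemma~\ref{lem:edge} with this $w$. The equation $\Lambda_B'(w)=0$ is the condition $\overline{\beta^2}=c$, and the two definitions of $\lambda_0$ agree. Moreover $d=d_*+o(1)$ and $\eta=\eta_*+o(1)$, so $N^{2/3}\eta^{-1/3}d(\lambda_0-\lambda)\to t$. We obtain $\Pr(B+W_0>\theta I)\to\FTW(t)$.

The sequence $B$ was arbitrary, so $\Pr(\|M_{\mathrm w}\|<1/\theta)\to\FTW(t)$. Also $1/\theta=1/\mu+t\nu N^{-2/3}+O(N^{-4/3})$. Since $\FTW$ is continuous, the convergence is uniform in the threshold. Lemma~\ref{lem:window} transfers it to $M(n)$, uniformly in $n>T$.\hfill$\square$

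\section{Proof of Lemma \ref{lem:edge}}\label{app:D}
\emph{Step 1: an exact formula.} Put $\alpha=\lambda N$, and let $f_r(y)=\alpha^ry^{r-1}e^{-\alpha y}/(r-1)!$ for $y>0$ and $f_r(y)=0$ otherwise. The matrix $W_0$ is a sum of $r$ independent Gaussian rank-one terms. By \cite[eq.~(5.5) and Prop.~5.1]{Kuijlaars}, the unordered eigenvalues of $B+W_0$ have the density
\begin{align*}
\frac{\Delta(y)}{N!\,\Delta(\kappa)}\det[f_r(y_i-\kappa_j)],
\end{align*}
where $\Delta$ is the Vandermonde determinant.

Let $\ell_i$ be the Lagrange polynomials with $\ell_i(\kappa_j)=\delta_{ij}$, and let $p_i=(1-\alpha^{-1}\partial_y)^r\ell_i$. Integration by parts gives $\int p_i(y)f_r(y-\kappa_j)\dd y=\delta_{ij}$. The operator $1-\alpha^{-1}\partial_y$ has determinant one on polynomials of degree below $N$, so $\det[p_i(y_j)]=\Delta(y)/\Delta(\kappa)$. Andr\'eief's identity now gives
\begin{align*}
\Pr(B+W_0>\theta I)=\det(I-G),\qquad G_{ij}=\int_{\kappa_j}^\theta p_i(y)f_r(y-\kappa_j)\dd y,
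\end{align*}
where $i,j$ range over the eigenvalues below $\theta$. For a contour around these eigenvalues and $\theta$,
\begin{align*}
p_i(y)=-\frac{r!}{\alpha^r}\oint\frac{e^{\alpha(y-\omega)}\ell_i(\omega)}{(y-\omega)^{r+1}}\frac{\mathrm d\omega}{2\pi\mathrm i},\qquad
\int_\kappa^\theta\frac{r(y-\kappa)^{r-1}}{(y-\omega)^{r+1}}\dd y=\frac{(\theta-\kappa)^r}{(\kappa-\omega)(\theta-\omega)^r}.
\end{align*}
Write $\pi_B(\omega)=\prod_j(\omega-\kappa_j)$, $\mathcal E(\omega)=e^{\alpha\omega}(\theta-\omega)^r$ and $f=\pi_B/\mathcal E$. It follows that
\begin{align*}
G_{ij}=\frac{\mathcal E(\kappa_j)}{\pi_B'(\kappa_i)}\oint\frac{f(\omega)}{(\omega-\kappa_i)(\omega-\kappa_j)}\frac{\mathrm d\omega}{2\pi\mathrm i}.
\end{align*}
The residue of $1/f$ at $\kappa_j$ is $\mathcal E(\kappa_j)/\pi_B'(\kappa_j)$. Use $\det(I-UV)=\det(I-VU)$ and substitute $\omega=\theta-du$. The probability becomes $\det(I-\mathcal K)$ on $L^2(\mathcal C_1,\mathrm du/2\pi\mathrm i)$, with
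\begin{align}
\mathcal K(u,u')=\oint_{\mathcal C_2}\frac{f(\theta-du)}{f(\theta-d\zeta)}\,\frac{1}{(u-\zeta)(u'-\zeta)}\frac{\mathrm d\zeta}{2\pi\mathrm i}.\label{eq:kernel}
\end{align}
The eigenvalues map to the real points $1-1/\beta_j<1$, and those below $\theta$ map into $(0,1)$. So $\mathcal C_2$ can be any positively oriented simple loop that crosses the real axis exactly at $0$ and $1$, and $\mathcal C_1$ any positively oriented simple loop around $\mathcal C_2$.

\emph{Step 2: the contours.} Put $v=u-1$. Up to a constant factor, $f(\theta-du)=\exp(N\Psi(u)+Nd(\lambda-\lambda_0)v)$, where
\begin{align*}
\Psi(u)=\overline{\log(1+\beta v)}+d\lambda_0v-c\log u.
\end{align*}
Using $c=\overline{\beta^2}$ and $d\lambda_0=\overline{\beta^2}-\overline\beta$, we find
\begin{align}
\Psi'(u)=\frac{v^2}{u^2}\Big(d\lambda_0+\frac1N\sum_j\frac{\beta_j(\beta_j-1)^2}{1+\beta_jv}\Big).
\end{align}
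Hence $\Psi(u)=\eta v^3/3+O(|v|^4)$, with $1/C\le d\lambda_0\le\eta\le C$. Since $1/(1+\beta v)=(1+\beta|v|^2/v)/|1+\beta v|^2$, off the real axis we can also write
\begin{align}
\Psi'=a_1\Psi_1'+a_2\Psi_2',\qquad\Psi_1=u-2\log u-\frac1u,\qquad\Psi_2=\log u+\frac1u,\label{eq:cone}
\end{align}
with real coefficients $a_1(u)\ge d\lambda_0$ and $a_2(u)\ge0$. This lets us choose the contours without further knowledge of $B$.

Put $\epsilon=(N\eta)^{-1/3}$, and let $\mathcal C_1$ be the circle $u=\varrho e^{\mathrm i\varphi}$, $|\varphi|\le\pi$, with $\varrho=1+\epsilon$. Up to constants, $\Re\Psi_1=(\varrho-1/\varrho)\cos\varphi$ and $\Re\Psi_2=\varrho^{-1}\cos\varphi$ on this circle. Both decrease with $|\varphi|$, so \eqref{eq:cone} gives
\begin{align}
N\Re\Psi(u)\le C-(\varphi/\epsilon)^2/C\qquad\text{on }\mathcal C_1.\label{eq:c1}
\end{align}

Let $\mathcal C_2$ consist of the two arcs $u=e^{-\tau\pm\mathrm i\varphi(\tau)}$, $0\le\tau\le\infty$, where $\cos\varphi(\tau)=(1+\tau)e^{-\tau}$. They lie in the closed unit disc, leave $1$ at the angles $\pm3\pi/4$, end at $0$ and have bounded speed. On them $\Re\Psi_2=1$, and $\Re\Psi_1=(1+\tau)e^{-2\tau}+\tau-1$ is increasing. Therefore
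\begin{align}
\Re\Psi(u)\ge\min(\tau,\tau^3)/C\qquad\text{on }\mathcal C_2.\label{eq:c2}
\end{align}

\emph{Step 3: the limit.} Rescale both contours around $1$ by the factor $1/\epsilon$. They are then at distance at least one from each other. They converge locally to the line $\Re u=1$ and to the rays $\arg\zeta=\pm3\pi/4$, both oriented upwards. In the new variable, the exponent converges to $u^3/3-tu$.

The bounds \eqref{eq:c1} and \eqref{eq:c2} dominate the linear term of the exponent. With $\varphi=\epsilon\varphi'$ and $\tau=\epsilon\tau'$, the rescaled integrand in \eqref{eq:kernel} is at most $Ce^{-\varphi'^2/C-\tau'}$. By Hadamard's inequality and dominated convergence, the Fredholm series converges to that of
\begin{align*}
\mathcal K_\infty(u,u')=\int\frac{e^{u^3/3-tu}}{e^{\zeta^3/3-t\zeta}}\,\frac{1}{(u-\zeta)(u'-\zeta)}\frac{\mathrm d\zeta}{2\pi\mathrm i}.
\end{align*}
This is a known representation of $\FTW(t)$ \cite{BCF}. To check it, write $e^{-t(u-\zeta)}/(u-\zeta)=\int_t^\infty e^{-y(u-\zeta)}\dd y$ and exchange the two resulting Hilbert--Schmidt factors. One obtains on $L^2(t,\infty)$ the kernel
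\begin{align*}
\iint\frac{e^{u^3/3-y'u-\zeta^3/3+y\zeta}}{u-\zeta}\frac{\mathrm du\dd\zeta}{(2\pi\mathrm i)^2}=\int_0^\infty\operatorname{Ai}(y+s)\operatorname{Ai}(y'+s)\dd s,
\end{align*}
which is the Airy kernel.\hfill$\square$

\section{Proof of Theorem \ref{th:reg}}\label{app:E}
We keep the notation of Appendix~\ref{app:C}. For $w<b$, put $\psi=-\partial_w\gamma[w]\ge0$. Differentiating \eqref{eq:fp} and the definition of $m$ gives
\begin{align}
\psi=L\psi+a,\qquad m'=\Pi_{00}+\sum_{k\ge1}\Pi_{0k}\psi_k\ge m^2,\qquad g'=1-\frac{cm'}{(\lambda+m)^2}.\label{eq:der}
\end{align}
Recall that $g$ is concave and tends to $-\infty$ as $w\to-\infty$.

\emph{Case (i).} At $w=0$ we have $S_{00}\ge J_{00}^{-1}=Q$. Hence $(\sqrt c-1)m(0)\ge\lambda$, and $g'(0)\le0$ by \eqref{eq:der}. So $g$ attains its maximum at some $w_*\le0$, while $b\ge2\delta_0$.

\emph{Case (ii).} It suffices to show that $b\ge w+1/C$ for every $w\in[0,b)$ with $g'(w)\ge0$. At such a point $cm^2\le cm'\le(\lambda+m)^2$, so $m$ and $m'$ are bounded. For $k\ge1$, Lemma~\ref{lem:stab} gives $L_{kk}<1$, while $L_{kk}\ge cs_k^2/(\lambda+s_k)^2$. Hence $s_k\le C$ and $\gamma_k\ge1/C$.

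The tensor structure gives $\|S_{00}\|\le pm$, so $S^{-1}\ge E_0/(pm)$. Also $S^{-1}\ge\gamma-wE_0$. A convex combination of these two inequalities gives $\|S\|\le C$.

Now multiply row $k$ of $\psi=L\psi+a$ by $c/\gamma_k=\lambda+s_k$ and sum over $k$. By the symmetry of $\Pi$ and \eqref{eq:ward},
\begin{align*}
\sum_{k\ge1}(\lambda+s_k)\psi_k\le\sum_{l\ge1}\psi_l(s_l+w\Pi_{l0})+m+w\Pi_{00}.
\end{align*}
Thus $\lambda\sum_k\psi_k\le m+wm'\le C$. Condition \eqref{eq:H} holds, and Lemma~\ref{lem:stab} gives $b\ge w+1/C$.

\emph{Case (iii).} All deterministic quantities are now those of a scalar system, and they depend on $N$ only through $T$. Write them as $b_T$, $m_T$, $g_T$ and $\mu_T=\sup g_T$.

Eliminate block $0$ from the window with parameter $T+1$. What remains is the window with parameter $T$, with $w$ replaced by $\omega=z(w)-\gamma_1$, where
\begin{align*}
z(w)=\frac{|\rho|^2w}{1-\sigma_u^2w},\qquad w<1/\sigma_u^2.
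\end{align*}
When the other coordinates take their greatest admissible values, the constraint on $\gamma_1$ becomes $\omega\le z(w)\le g_T(\omega)$. Hence $z(b_{T+1})=\mu_T$. For $w<b_{T+1}$, the greatest solution corresponds to the smallest root $\omega_T$ of $g_T(\omega)=z(w)$. The block inversion formula then gives
\begin{align}
m_{T+1}(w)=\frac{\sigma_u^2}{1-\sigma_u^2w}+z'(w)\,m_T(\omega_T).\label{eq:rec}
\end{align}

The matrix $J$ for $T$ is a principal submatrix of that for $T+1$. So restriction preserves admissibility, $b_T$ decreases to a limit $b>0$, and $m_T$ increases to a limit $m$ on $(-\infty,b)$. By Lemma~\ref{lem:stab} and Vitali's theorem, $m$ is analytic, and the convergence is locally uniform together with derivatives. Let $g$ be the limit of $g_T$. Since $g_T'\le1$, we have $\mu_T\to\mu=\sup g$. Thus $z(b)=\mu\ge b$.

If $g'(w_1)<0$ for some $w_1<b$, then for large $T$ the maximum of $g_T$ lies to the left of $w_1$, and the edge is regular. Suppose there is no such point. Since $g$ is concave, analytic and nonconstant, $g'>0$ everywhere. Then \eqref{eq:rec} becomes
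\begin{align}
m(w)=\frac{\sigma_u^2}{1-\sigma_u^2w}+z'(w)\,m(\omega),\qquad g(\omega)=z(w),\label{eq:lim}
\end{align}
and $\omega\to b$ as $w\to b$. We show that this is impossible.

Suppose first that $m(b^-)<\infty$. Then $m'(b^-)$ exists because $1/m$ is concave, and it is finite because $g'>0$. Differentiating \eqref{eq:lim} gives
\begin{align*}
m'(w)-m(w)^2=z'(w)^2\Big(\frac{m'(\omega)}{g'(\omega)}-m(\omega)^2\Big).
\end{align*}
The function $z$ is convex with $z(0)=0$, so $z'(b)\ge z(b)/b\ge1$. By \eqref{eq:der}, $g'(b^-)<1$ and $m'(b^-)\ge m(b^-)^2>0$. As $w\to b$, the limit of the right side is therefore strictly larger than that of the left side, a contradiction.

Suppose next that $m(b^-)=\infty$. Then $\mu=b$. By concavity of $1/m$, the product $(b-w)m(w)$ has a finite limit $a_0$ as $w\to b$. The inequality $g\le b$ gives $a_0\ge c$. From the definition of $g$, we have $(b-g(\omega))m(\omega)\to a_0-c$. Also $b-g(\omega)=z(b)-z(w)\sim z'(b)(b-w)$. Multiplying \eqref{eq:lim} by $b-w$ now yields $a_0=a_0-c$, again a contradiction.\hfill$\square$

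\end{document}
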